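\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tabularx,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Source Design with Confirmation Bias: The Cost of Ignoring the Bias and the Limits of Exploiting It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source that faces confirmation bias can gain influence on one topic by conceding on others. We ask how much is lost by ignoring the bias, and how much of that loss an efficient algorithm can recover in the worst case. The setting is the multi-layer model of Abedinzadeh and Akyol with one source, affine bias, and contractive parameters. The source maximizes the steady-state reduction of a nonnegatively weighted sum of opinions. Let $\theta$ bound the fraction of its influence that disagreement can remove. For $0<\theta<1$, ignoring the bias loses at most a factor $1/(1-\theta)$. When the source chooses both a message and a budgeted audience, and the number of topics is unrestricted, achieving any smaller constant factor is NP-hard. Under the Small-Set Expansion Hypothesis, the same holds for a single topic if $\theta\le1/2$. When only the message is chosen, a linear program achieves the factor $1+\theta^2(2-\theta)/(1-\theta)$. For an unrestricted number of topics, its excess over $1$ is optimal up to an absolute constant unless $\mathrm{P}=\mathrm{NP}$. At $\theta=1$, the joint problem has a $9$-approximation for one topic, but for three topics and $n$ agents it is NP-hard to approximate within $n^{1-\varepsilon}$.
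\end{abstract}

\section{Introduction}

People discount information that conflicts with their beliefs \cite{nickerson}. When this discounting extends from a statement to its source, disagreement on one issue weakens the source on others. A health campaign that condemns every risky habit may then achieve less than one that tolerates some habits in order to be heard on the rest.

Abedinzadeh and Akyol \cite{AA} gave this effect a tractable form. Their model joins multi-topic Friedkin--Johnsen (FJ) dynamics \cite{FJ,parsegov} with the state-dependent source weights of \cite{MBA}. In their numerical study, a source tries to reduce cannabis use among adolescents. Without bias, the best message is abstinence from every risky behavior. With bias, their search returns a message that tolerates some alcohol, and also some smoking when only four agents can be reached. The search has no optimality guarantee. This leads to the question studied here: \emph{how much can a source lose by ignoring confirmation bias, and can an efficient algorithm do better?}

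Much is known about interventions when influence does not depend on the state. Selecting agents whose opinions are pinned is NP-hard but submodular \cite{GTT}, and a harmonic version is APX-hard \cite{boyd}. Other work optimizes susceptibilities \cite{abebe} or campaign investments \cite{dhamal}. Hoefer, Koglin, and Tel \cite{hoefer} reduce from independent set to show that a signaling problem in FJ networks is hard to approximate.

With state-dependent influence, the closest result is due to Mao, Akyol, and Hovakimyan \cite{MAH}. They solve a game between two sources in closed form and show that bias can make a source moderate its message. They assume one topic, common bias parameters, universal reach, messages at least as extreme as all innate opinions, and an eigenvector-weighted objective. Control has also been studied under bounded confidence \cite{campaign}, with Gaussian influence functions \cite{gruenter}, and through topic weights in a mean-field model \cite{bartel}. We know of no approximation guarantee or hardness result for the design problem of \cite{AA}, or for its scalar case.

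Two features set this problem apart. A concession buys trust, but it also moves opinions in the wrong direction. Moreover, trust depends on the steady state, so persuading one agent changes how receptive the others are.

Let $\theta\in[0,1]$ bound the fraction of source influence that mismatch can remove. For one source, affine bias, and contractive parameters, we prove the following.
\begin{itemize}
\item For $0<\theta<1$, the design that ignores the bias has approximation ratio $1/(1-\theta)$. For the joint choice of message and audience with arbitrarily many topics, every smaller constant ratio is NP-hard.
\item For the choice of a message alone and $0<\theta<1$, a linear program has a strictly better ratio. With arbitrarily many topics, the best polynomial-time ratio is $1+\Theta(\theta^2/(1-\theta))$, unless $\mathrm{P}=\mathrm{NP}$.
\item For one topic, the joint problem has a $9$-approximation on every network, even at $\theta=1$. Under the Small-Set Expansion Hypothesis, its exact threshold is $1/(1-\theta)$ for $0<\theta\le1/2$.
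\item For three topics and $\theta=1$, the joint problem is NP-hard to approximate within $n^{1-\varepsilon}$.
\end{itemize}

Section~\ref{sec:pre} fixes notation and states the hardness results we use. Section~\ref{sec:model} defines the design problems, and Section~\ref{sec:main} analyzes them. Section~\ref{sec:exp} relates the results to the experiment in \cite{AA}, and Section~\ref{sec:end} lists what remains open. The reductions are in the appendices.

\begin{table}[t]
\centering\footnotesize
\caption{Nomenclature}\label{tab:nom}
\begin{tabularx}{\columnwidth}{l|X}
$a=(l,i)$ & Coordinate of agent $i\in[n]$ in layer (topic) $l\in[q]$.\\
$\s$, $\x$, $\x^0$ & Innate opinions, steady state, source-free steady state.\\
$\y$, $S$, $k$ & Message, audience, audience budget.\\
$\beta_a$, $\tau_a$ & Mismatch with the source, trust in the source.\\
$\eta_a$, $\theta_a$ & Normalized source strength, bias level.\\
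$G$, $G^*$ & Gain of a design, optimal gain.\\
$\one_S$, $u^+$ & Indicator vector of $S$, positive part of $u$.\\
$\iota(H)$, $u\sim v$ & Independence number of $H$, adjacency in $H$.
\end{tabularx}
\end{table}

\section{Preliminaries}\label{sec:pre}

Table~\ref{tab:nom} lists the main symbols. We write $[n]=\{1,\dots,n\}$, and vector inequalities hold entrywise. All input data are rational. An algorithm for a maximization problem has \emph{ratio} $\rho\ge1$ if it runs in polynomial time and always attains at least $1/\rho$ times the optimum.

For every fixed $\varepsilon\in(0,1/20)$, the following tasks are NP-hard.
\begin{enumerate}
\item[(H1)] Given a graph $H$ on $N$ vertices, distinguish $\iota(H)\ge N^{1-\varepsilon}$ from $\iota(H)\le N^{\varepsilon}$ \cite{zuckerman}.
\item[(H2)] Given a graph, find a cut whose size is at least $16/17+\varepsilon$ times the maximum \cite{hastad,TSSW}.
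\item[(H3)] Given linear equations modulo $2$, each in three distinct variables, distinguish whether a fraction $1-\varepsilon$ can be satisfied or at most a fraction $1/2+\varepsilon$ can \cite{hastad}.
\end{enumerate}

Only Theorem~\ref{thm:sse} uses the \emph{Small-Set Expansion Hypothesis} (SSEH) \cite{RS,RST}. It asserts that for every $\varepsilon>0$ there is $\nu>0$ for which the following is NP-hard. Given the symmetric random-walk matrix $R$ of a regular graph on $N$ vertices, and $k=\nu N$, distinguish between:
\begin{itemize}
\item \textsc{Yes}: some $k$-set $S$ has $\one_S^\top R\one_S\ge(1-\varepsilon)k$;
\item \textsc{No}: every $k$-set $S$ has $\one_S^\top R\one_S\le\varepsilon k$.
\end{itemize}

\section{Source-Design Model}\label{sec:model}

We use the affine model of \cite{AA} with one source. A \emph{design} consists of an audience $S\subseteq[n]$ and a message $\y\in[0,1]^q$. Coordinate $a=(l,i)$ evolves by
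\begin{align}
x_a[t+1]={}&(1-\alpha_a)s_a+\alpha_a(W\x[t])_a\nonumber\\
&+\alpha_a\one_S(i)\bigl(\Omega_a-\Gamma_a\beta_a(\x[t])\bigr)(y_l-s_a).
\label{eq:dyn}
\end{align}
\begin{enumerate}
\item \textit{Innate opinions and susceptibilities} $s_a$ and $\alpha_a$ lie in $[0,1]$. We put $A=\operatorname{diag}(\alpha_a)$.
\item The \textit{social matrix} is $W=[\Lambda_{l,j}W_j]_{l,j=1}^q$. Each $W_j$ is row-stochastic, and the $\Lambda_{l,j}$ are nonnegative diagonal matrices with $\sum_j\Lambda_{l,j}=I$. Thus $W$ is row-stochastic.
\item The \textit{mismatch} is $\beta_a(\x)=\sum_{j}c_a(j)\,|x_{j,i}-y_j|$, where $c_a$ is a probability vector on the topics.
\end{enumerate}

We require the conditions of \cite{AA} to hold for every message.

\begin{asm}\label{a1}
For all $a$, $0\le\Gamma_a\le\Omega_a$ and $\alpha_a(1+\Omega_a)\le1$.
\end{asm}

\begin{asm}\label{a2}
For all $a$, $\alpha_a(1+\Gamma_a\max\{s_a,1-s_a\})<1$.
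\end{asm}

These assumptions are in force throughout. By \cite[Theorems 1 and 2]{AA}, they make \eqref{eq:dyn} a contraction of $[0,1]^{nq}$. Hence each design has a unique steady state $\x$. Define
\[
\eta_a\triangleq\frac{\alpha_a\Omega_a}{1-\alpha_a},\qquad
\theta_a\triangleq\frac{\Gamma_a}{\Omega_a},\qquad
\tau_a\triangleq1-\theta_a\beta_a(\x),
\]
with $\theta_a=0$ if $\Omega_a=0$. All three lie in $[0,1]$. An instance has \emph{bias level} $\theta\in[0,1]$ if $\theta_a\le\theta$ for all $a$. In that case $1-\theta\le\tau_a\le1$.

The matrix $M\triangleq(I-AW)^{-1}(I-A)$ is row-stochastic, because $(I-AW)^{-1}=\sum_j(AW)^j\ge0$ and $(I-AW)\one=(I-A)\one$. The fixed-point equation reads
\begin{equation}
x_a=(1-\alpha_a)(s_a-r_a)+\alpha_a(W\x)_a,
\label{eq:local}
\end{equation}
or equivalently $\x=M(\s-\rr)$, where
\[
r_a\triangleq\one_S(i)\,\eta_a\tau_a(s_a-y_l).
\]
Without the source, the steady state is $\x^0=M\s$.

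Given weights $\w\ge0$, the source wants to lower $\w^\top\x$. Put $\boldsymbol\pi\triangleq M^\top\w$ and $h_a\triangleq\pi_a\eta_a$. The \emph{gain} of a design is
\begin{equation}
G(S,\y)\triangleq\w^\top(\x^0-\x)
=\!\!\sum_{a=(l,i):\,i\in S}\!\!h_a\tau_a(s_a-y_l).
\label{eq:gain}
\end{equation}
\emph{Joint design} maximizes $G$ over $\y$ and all $S$ with $|S|\le k$. \emph{Message design} fixes $S=[n]$ and maximizes over $\y$. Any other fixed audience is obtained by setting $\Omega_a=\Gamma_a=0$ outside it. In either problem, $G^*\ge0$ denotes the optimum.

\begin{rem}
Our algorithms allow arbitrary $\w\ge0$ and unequal $\theta_a$. All our lower bounds hold even when $\Gamma=\theta\Omega$ and the objective is the mean opinion on one topic, as in \cite{AA}. See Appendix~\ref{app:blocks}.
\end{rem}

The \emph{bias-blind design} sends $\y=\mathbf0$ to the $k$ agents with the largest scores $\sum_l h_{l,i}s_{l,i}$, where $k=n$ for message design. Let $U$ be the sum of these $k$ scores. By \eqref{eq:gain}, this design is optimal when $\Gamma=0$. It is the familiar centrality ranking for linear FJ interventions (cf.\ \cite{GTT,dhamal}).

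\begin{ex}\label{ex:one}
Take one agent, two topics, and $W=I$. On topic $2$, let $\alpha=\Omega=0$ and $s=1$. On topic $1$, let $\alpha=\eta=1/2$, $s=1$, $w=2$, and $\Gamma=\theta\Omega$, and let the mismatch depend on topic $2$ only. Then
\[
G=(1-\theta+\theta y_2)(1-y_1).
\]
The bias-blind design gains $1-\theta$. Conceding topic $2$, with $\y=(0,1)$, gains $1$.
\end{ex}

\section{Approximation and Hardness Analysis}\label{sec:main}

In the hardness statements, $\theta$ is a fixed rational number.

\subsection{Joint Design}

The loss in Example~\ref{ex:one} is the largest possible. For joint design, it is also the best guarantee available in polynomial time.

\begin{thm}\label{thm:joint}
Let the bias level be $\theta\in(0,1)$.
\begin{enumerate}
\item[(a)] In both problems, $G^*\le U$ and the bias-blind design gains at least $(1-\theta)U$. It therefore has ratio $1/(1-\theta)$.
\item[(b)] Unless $\mathrm{P}=\mathrm{NP}$, no algorithm for joint design with $q$ part of the input has a constant ratio below $1/(1-\theta)$. This holds even if every $W_l$ is the identity.
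\end{enumerate}
\end{thm}

Part (a) is immediate: each term of \eqref{eq:gain} is at most $h_as_a$, and at $\y=\mathbf0$ it is at least $(1-\theta)h_as_a$. Part (b) is proved in Appendix~\ref{app:joint}. It is an analogue of approximation resistance for constraint satisfaction \cite{hastad}, since an algorithm that never reads $\Gamma$ or the vectors $c_a$ has the optimal ratio.

\subsection{Message Design}

When the audience is fixed, part of the loss can be recovered. We predict the steady state by freezing every mismatch at $1/2$:
\[
\bar\x(\y)\triangleq M(\s-\bar\rr),\qquad
\bar r_a\triangleq\eta_a(1-\theta_a/2)(s_a-y_l).
\]
We then charge each concession as though it were fully trusted:
\begin{equation}
F(\y)\triangleq\sum_a h_as_a\bigl(1-\theta_a\beta_a(\bar\x(\y))\bigr)-\sum_{a=(l,i)}h_ay_l .
\label{eq:F}
\end{equation}
Since $\bar\x$ is affine in $\y$, the function $F$ is concave and piecewise linear. Maximizing it is a linear program with one auxiliary variable for each term $|\bar x_{j,i}(\y)-y_j|$.

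\begin{algorithm}[t]
\caption{Message design at bias level $\theta<1$.}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $M$, the weights $h_a$, and $U=\sum_ah_as_a$.
\STATE Find a maximizer $\hat\y$ of \eqref{eq:F} over $[0,1]^q$.
\STATE Return $\hat\y$ if $F(\hat\y)-\theta^2U/2\ge(1-\theta)U$, and $\mathbf0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:lp}
For message design at bias level $\theta<1$, Algorithm~\ref{alg} has ratio
\[
1+\frac{\theta^2(2-\theta)}{1-\theta}=\frac1{1-\theta}-\theta(1-\theta).
\]
\end{thm}

\begin{proof}
Fix $\y$. Since $r_a-\bar r_a=\eta_a\theta_a(1/2-\beta_a(\x))(s_a-y_l)$ and $M$ is stochastic, $\|\x-\bar\x\|_\infty\le\theta/2$. Hence $|\beta_a(\x)-\beta_a(\bar\x)|\le\theta/2$.

Put $P=\sum_ah_as_a\tau_a\le U$ and $L=\sum_ah_ay_l$. Then $|P-L-F(\y)|\le\theta^2U/2$. From $1-\theta\le\tau_a\le1$ we get
\[
P-L\le G\le P-(1-\theta)L=\theta P+(1-\theta)(P-L).
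\]
The left inequality and Theorem~\ref{thm:joint}(a) show that the algorithm gains at least
\[
g\triangleq\max\{F(\hat\y)-\theta^2U/2,\ (1-\theta)U\}.
\]
The right inequality, at an optimal message, gives
\begin{align*}
G^*&\le\theta U+(1-\theta)\bigl(F(\hat\y)+\theta^2U/2\bigr)\\
&\le\theta U+(1-\theta)(g+\theta^2U).
\end{align*}
Substituting $U\le g/(1-\theta)$ yields $G^*\le\bigl(\frac{\theta}{1-\theta}+1-\theta+\theta^2\bigr)g$, which is the stated ratio.
\end{proof}

For weak bias, the guaranteed loss thus drops from first to second order in $\theta$. At $\theta=0.1$, the ratio improves from about $1.111$ to about $1.021$. No nonlinear fixed point has to be computed. The next result shows that this order cannot be improved.

\begin{thm}\label{thm:msg}
Consider message design with $q$ part of the input. For $\theta\in(0,1)$, unless $\mathrm{P}=\mathrm{NP}$, no algorithm has ratio
\[
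\max\Bigl\{1+\frac{\theta^2}{35(1-\theta)},\ \frac1{1-\theta}-8\Bigr\}.
\]
For $\theta=1$, it is NP-hard to decide whether any message has positive gain.
\end{thm}

\begin{rem}
The proof is in Appendix~\ref{app:msg}. The first bound matches the excess over $1$ in Theorem~\ref{thm:lp} within a factor $70$, for every $\theta\in(0,1)$. The second shows that the bias-blind ratio becomes asymptotically optimal as $\theta\to1$, even for a fixed audience.
\end{rem}

\subsection{The Number of Topics}

The ratios above diverge as $\theta\to1$, and the lower bounds use many topics. We now fix $q$ and return to joint design.

\subsubsection{One Topic}
At full bias, an agent may ignore the source until its peers have been persuaded. The gain can then depend almost entirely on reinforcement within the audience. A constant ratio is possible nonetheless. We will see that heavily reinforced agents have high innate opinions on average, so a moderate message reaches them without reinforcement.

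Let $q=1$ and $\boldsymbol\varphi\triangleq\one-\x^0=M(\one-\s)$. Define
\begin{align*}
\underline\tau_i(y)&\triangleq1-\theta_i\max\{x_i^0-y,\ y\varphi_i\}\in[0,1],\\
Q(S,y)&\triangleq\sum_{i\in S}h_i\,\underline\tau_i(y)\,(s_i-y)^+ .
\end{align*}

\begin{thm}\label{thm:nine}
For $q=1$ and every bias level $\theta\le1$, the following algorithm for joint design has ratio $9$: maximize $Q$ over $|S|\le k$ and $y\in[0,1]$, then remove from $S$ all agents with $s_i\le y$.
\end{thm}

The proof uses a form of Hopf's maximal ergodic lemma. We include Garsia's argument \cite{garsia}.

\begin{lem}\label{lem:hopf}
For any vector $\mathbf g$, the set $K=\{i:(M\mathbf g)_i>0\}$ satisfies $\sum_{i\in K}\pi_ig_i\ge0$.
\end{lem}

\begin{proof}
The vector $\mathbf u=M\mathbf g$ obeys $\mathbf u=AW\mathbf u+(I-A)\mathbf g$. Let $\mathbf g_K$ equal $\mathbf g$ on $K$ and zero elsewhere. Checking coordinates inside and outside $K$ gives $\mathbf u^+\le AW\mathbf u^++(I-A)\mathbf g_K$. Since $(I-AW)^{-1}\ge0$, we obtain $\mathbf0\le\mathbf u^+\le M\mathbf g_K$. Multiply by $\w^\top$.
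\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nine}]
Let $Q^*$ be the maximum of $Q$.

\emph{Running time.} Each summand of $Q$ is continuous and piecewise quadratic in $y$, with at most three pieces and rational data. Breakpoints and isolated crossings cut $[0,1]$ into $O(n^2)$ intervals on which the order of the summands is constant. The endpoints have algebraic degree at most two and can be sorted exactly. Each interval supplies one candidate audience, given by its $k$ largest summands. For each candidate, the maximum over all of $[0,1]$ occurs at $0$, at $1$, at a breakpoint, or at the vertex of a parabola. These points are rational.

\emph{The output gains at least $Q^*$.} The removal step does not change $Q$. After it, $0\le r_i\le(s_i-y)^+$ for all $i$, so
\[
ys_i\le\min\{s_i,y\}\le s_i-r_i\le s_i .
\]
Applying $M$ gives $y\x^0\le\x\le\x^0$. Hence $\tau_i\ge\underline\tau_i(y)$ and $G\ge Q^*$.

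\emph{The optimum is at most $9Q^*$.} Now let $(S,y)$ be an optimal design, with associated $\x$, $\rr$, and $\tau_i$. Put
\[
\boldsymbol\delta=M\rr^+,\qquad K=\{i:\delta_i>2\varphi_i\}.
\]
Then $G^*\le\sum_i\pi_ir_i^+$ and $\x\ge\x^0-\boldsymbol\delta$. We split the sum according to $K$.

For $i\notin K$ we claim that
\begin{equation}
\tau_i\le\underline\tau_i(y)+2\underline\tau_i(0).
\label{eq:trust}
\end{equation}
Note that $\underline\tau_i(0)=1-\theta_ix_i^0\ge\theta_i\varphi_i$. If $x_i^0-y\ge y\varphi_i$, then
\[
\tau_i\le1-\theta_i(x_i^0-\delta_i-y)\le\underline\tau_i(y)+2\theta_i\varphi_i .
\]
Otherwise $\underline\tau_i(y)=1-\theta_iy\varphi_i\ge1-\underline\tau_i(0)$, and \eqref{eq:trust} follows from $\tau_i\le1$. Summing \eqref{eq:trust} gives
\begin{equation}
\sum_{i\notin K}\pi_ir_i^+\le Q(S,y)+2Q(S,0)\le3Q^*.
\label{eq:three}
\end{equation}

For the agents in $K$, set
\[
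X=\sum_{i\in K\cap S}h_is_i,\qquad Y=\sum_{i\in K\cap S}h_i(1-s_i).
\]
Apply Lemma~\ref{lem:hopf} to $\mathbf g=\rr^+-2(\one-\s)$, for which $M\mathbf g=\boldsymbol\delta-2\boldsymbol\varphi$. This gives the middle inequality in
\[
X\ge\sum_{i\in K}\pi_ir_i^+\ge2\sum_{i\in K}\pi_i(1-s_i)\ge2Y .
\]
Since $\underline\tau_i(1/3)\ge1/3$ for all $i$,
\[
Q(S,\tfrac13)\ge\frac13\sum_{i\in K\cap S}h_i\bigl(s_i-\tfrac13\bigr)=\frac{2X-Y}{9}\ge\frac X6 .
\]
Thus $\sum_{i\in K}\pi_ir_i^+\le X\le6Q^*$. Adding \eqref{eq:three} completes the proof.
\end{proof}

\begin{ex}
Take one agent and one topic, with $s=w=\theta=1$ and $\alpha=\eta=1/2$. Solving \eqref{eq:local} gives $G=y(1-y)/(1+y)$. The bias-blind design gains nothing. The algorithm of Theorem~\ref{thm:nine} chooses $y=1/2$ and gains $1/6$. The optimum is $3-2\sqrt2\approx0.172$.
\end{ex}

Exploiting reinforcement fully requires finding a nearly closed community. This gives the following bound, proved in Appendix~\ref{app:sse}.

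\begin{thm}\label{thm:sse}
Assume SSEH and $\mathrm{P}\ne\mathrm{NP}$. For $q=1$, no algorithm for joint design has a constant ratio below
\[
\begin{cases}1/(1-\theta),&0<\theta\le1/2,\\ 1+4\theta^2,&1/2<\theta\le1.\end{cases}
\]
For $\theta\le1/2$, this holds even for identical agents on an undirected regular graph, and it matches Theorem~\ref{thm:joint}(a).
\end{thm}

\subsubsection{Three Topics}
The constant ratio does not survive the addition of two layers.

\begin{thm}\label{thm:three}
Let $q=3$, $\theta=1$, and $\varepsilon\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm for joint design has ratio $n^{1-\varepsilon}$, even when $k=n$.
\end{thm}

The proof is in Appendix~\ref{app:three}. Adding constant layers extends it to every fixed $q\ge3$.

\section{Relation to the Network Experiment}\label{sec:exp}

Scenario 2 of \cite{AA} selects the bias-blind message. Scenario 3 is message design, and Scenario 4 chooses a message together with four agents. The last two use four topics and $\Gamma=\Omega$, so $\theta=1$.

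At that bias level, Example~\ref{ex:one} shows that the bias-blind message can forfeit the entire gain. This supports the conclusion of \cite{AA} that the bias matters for design. Theorem~\ref{thm:three} shows that no efficient method for joint design has a useful guarantee on all such instances, unless $\mathrm{P}=\mathrm{NP}$. By Theorem~\ref{thm:nine}, this obstacle is absent from the scalar model.

These statements concern the worst case. They do not assess the designs reported for the $41$-agent data set. That experiment also ties $c_a$ to $\Lambda$ and uses one graph in all layers, and we do not prove hardness under that full parameterization.

\section{Conclusion}\label{sec:end}

For one source with affine bias at level $\theta\in(0,1)$, ignoring the bias costs at most a factor $1/(1-\theta)$. With arbitrarily many topics and $\mathrm{P}\ne\mathrm{NP}$, this is the exact approximation threshold for joint design, while the threshold for message design is $1+\Theta(\theta^2/(1-\theta))$. At full bias, joint design has a constant ratio for one topic and no ratio $n^{1-\varepsilon}$ for three.

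Several gaps remain. We have not determined the constant in the threshold for message design. For one topic and $\theta>1/2$, the conditional lower bound $1+4\theta^2$ does not meet the upper bound $\min\{9,1/(1-\theta)\}$. The case of two topics at full bias is open. Competing sources and time-varying messages are outside the present analysis.

\appendices

\section{Building Blocks for the Reductions}\label{app:blocks}

We specify a coordinate with $0<\alpha_a<1$ through $\eta_a\in[0,1]$, and set $\Omega_a=\eta_a(1-\alpha_a)/\alpha_a$ and $\Gamma_a=\theta\Omega_a$. Assumption~\ref{a1} then holds. Assumption~\ref{a2} holds whenever $\eta_a<1$ or $0<s_a<1$, which will always be the case.

A coordinate \emph{watches} topic $j$ if $c_a(j)=1$. It \emph{listens to} coordinate $b$ if $W(a,b)=1$. By \eqref{eq:local}, we have three types.
\begin{itemize}
\item A \emph{fixed} coordinate has $\alpha=\Omega=0$, so $x_a=s_a$.
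\item A \emph{responsive} coordinate has $\alpha=1/2$ and listens to itself, so $x_a=s_a-r_a$. Its term in $\w^\top(\x^0-\x)$ is $w_ar_a$.
\item A \emph{relay} of another coordinate $b$ of the same agent has $s=\eta=0$ and $\alpha=1-\xi$, and listens to $b$. Thus $x_a=(1-\xi)x_b$.
\end{itemize}
All three can be built with $W_l=I$ by choosing $\Lambda$. Unspecified coordinates are fixed at $0$, and unspecified weights are $0$.

\begin{lem}\label{lem:mean}
Suppose $w_a\ge1$ on every non-fixed coordinate of layer $1$. For non-fixed $a$, let $d_a=w_a-1$ in layer $1$ and $d_a=w_a$ elsewhere. After adding $\sum_a\lceil2d_a\rceil$ agents, the reduction in the mean opinion of layer $1$ is a fixed positive multiple of $G$.
\end{lem}

\begin{proof}
For each non-fixed $a$ with $d_a>0$, add $\lceil2d_a\rceil$ agents with $\Omega=0$. Their layer-$1$ coordinates listen to $a$ with $\alpha=d_a/\lceil2d_a\rceil\le1/2$. They influence nobody, and placing them in the audience has no effect. The sum of all layer-$1$ opinions is now $\w^\top\x$ plus a constant.
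\end{proof}

Each construction below meets the hypothesis of Lemma~\ref{lem:mean} with polynomially bounded weights.

\section{Proof of Theorem~\ref{thm:joint}(b)}\label{app:joint}

Let $H$ have $N$ vertices. Create a target topic $1$, and one further topic and one agent for each vertex. Agent $v$ is fixed at $1$ on topic $v$. It is responsive on topic $1$ with $s=1$, and on each topic $u\sim v$ with $s=0$. These responsive coordinates have $\eta=1/2$ and $w=2$, and they watch topic $v$. Hence
\[
G(S,\y)=\sum_{v\in S}(1-\theta+\theta y_v)\Bigl(1-y_1-\sum_{u\sim v}y_u\Bigr).
\]
If $\iota(H)\ge k$, choose an independent $k$-set $S$ and put $\y=\one_S$. This gains $k$.

In general, $G$ is affine in each entry of $\y$, so it is maximized at a Boolean message. There, the term of $v$ is at most $1$. It exceeds $1-\theta$ only if $y_v=1$ and $y_u=0$ for all $u\sim v$. Such vertices form an independent set. Therefore
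\[
G^*\le(1-\theta)k+\theta\,\iota(H).
\]
Take $k=\lceil N^{1-\varepsilon}\rceil$ in (H1). The two cases give $G^*\ge k$ and $G^*\le(1-\theta+o(1))k$. Evaluating the output of an algorithm with constant ratio below $1/(1-\theta)$ separates them for large $N$. \qed

\section{Proof of Theorem~\ref{thm:msg}}\label{app:msg}

Start with the agent of Example~\ref{ex:one}. We add auxiliary topics, and write $\z$ for the part of the message on them. For each member $e$ of a list $E$ of Boolean \emph{tests}, add one agent. Its \emph{cost coordinate} lies in layer $2$ and is responsive, with $s=0$, $\eta=1/2$, and $w=2\lambda/|E|$. Here
\[
\lambda=\frac{\theta}{1-\theta\sigma}>\theta
\]
for a parameter $\sigma\in(0,1)$. The mismatches of the cost coordinates will depend only on $\z$. Let $D(\z)$ be their mean. Then
\begin{align}
G&=(1-\theta+\theta y_2)(1-y_1)-\lambda y_2\bigl(1-\theta D(\z)\bigr)\nonumber\\
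&\le1-\theta+\lambda\theta y_2\bigl(D(\z)-\sigma\bigr),
\label{eq:gate}
\end{align}
with equality when $y_1=0$. In particular, $G>1-\theta$ implies $D(\z)>\sigma$.

\emph{The test $Z_u\ne Z_v$.} In layer $u$, the agent is responsive with $s=1/2$ and $\eta=1$, and watches topic $u$. Its equation $x=\frac12+(1-\theta|x-z_u|)(z_u-\frac12)$ has the unique solution $x=z_u$. Layer $v$ relays layer $u$. The cost coordinate watches $v$, so its mismatch is within $\xi$ of
\[
\beta^\circ=|z_u-z_v|.
\]

\emph{The test $Z_p\vee(Z_u=Z_v)$, for distinct $u,v,p$.} Layers $u$ and $v$ are as above. On a new topic $e$, used by this test only, the agent is responsive with $s=0$ and $\eta=1-\xi$, and watches $v$. Layer $p$ relays layer $e$. The cost coordinate watches $p$. Its mismatch is
\[
\bigl|(1-\xi)^2z_e\bigl(1-\theta|(1-\xi)z_u-z_v|\bigr)-z_p\bigr|,
\]
which is within $3\xi$ of
\[
\beta^\circ=\bigl|z_e(1-\theta|z_u-z_v|)-z_p\bigr|.
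\]

A test passed by a Boolean $\z$ has $\beta^\circ=1$, provided we set $z_e=1-z_p$ for the second type.

For arbitrary $\z$, use standard threshold rounding. Draw $T$ uniformly from $[0,1)$, and let $Z_j=1$ exactly when $z_j>T$. Then $\Pr[Z_u\ne Z_v]=|z_u-z_v|$ and $\Pr[Z_p=0]=1-z_p$. Both types satisfy
\begin{equation}
\beta^\circ\le1-\theta\Pr[\text{the test fails}].
\label{eq:round}
\end{equation}
For the first type, $\beta^\circ$ is the probability of passing. For the second, $\beta^\circ\le\max\{z_p,\,1-\theta|z_u-z_v|\}$, and the failure probability is at most $\min\{1-z_p,\,|z_u-z_v|\}$.

\emph{First bound.} Suppose an algorithm has ratio $\rho=1+\theta^2/(35(1-\theta))$. Given a graph, use one test $Z_u\ne Z_v$ for each edge. Let $\mu\ge1/2$ be the fraction of edges in a maximum cut. We may try all possible values of $\mu$. Put $\xi=10^{-4}$ and $\sigma=\mu-\xi-1/35$.

A maximum cut gives $D\ge\mu-\xi$. By \eqref{eq:gate},
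\[
G^*\ge1-\theta+\lambda\theta/35>\rho(1-\theta).
\]
The algorithm therefore returns $\z$ with $D(\z)>\sigma$. The best threshold cut of $\z$ contains a fraction of the edges larger than $\mu-2\xi-1/35>0.942\mu$. Since $0.942>16/17$, this solves (H2).

\emph{Second bound.} Take an instance of (H3) with $\varepsilon=\xi<\theta/64$. Create a topic for each variable and for its negation. Write each equation as $Z_u\oplus Z_v\oplus Z_p=0$, where $u,v$ are variables and $p$ is a literal. Give it four tests:
\begin{gather*}
Z_v\ne Z_{\bar v},\qquad Z_p\ne Z_{\bar p},\\
Z_p\vee(Z_u=Z_v),\qquad Z_{\bar p}\vee(Z_u=Z_{\bar v}).
\end{gather*}
A satisfied equation passes all four when negations are assigned consistently. Conversely, if all four pass, the values of the unnegated variables satisfy the equation.

In the first case of (H3), some $\z$ thus has $D(\z)\ge1-4\xi$. In the second, every Boolean assignment fails a fraction at least $1/8-\xi/4$ of the tests. By \eqref{eq:round}, every $\z$ then has
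\[
D(\z)\le\sigma\triangleq1-\theta/8+4\xi<1-4\xi.
\]
With this $\sigma$, equation \eqref{eq:gate} gives, in the two cases respectively,
\[
G^*\ge1-\lambda(1-\theta+4\theta\xi)>1-\theta
\quad\text{and}\quad G^*\le1-\theta .
\]
For $\theta=1$, this is the claim about positive gain. For $\theta<1$, as $\xi\to0$ the quotient of the two bounds tends to
\[
\frac1{1-\theta}-\frac{\theta}{1-\theta+\theta^2/8}>\frac1{1-\theta}-8 .
\]
The inequality is equivalent to $(1-\theta)(8-\theta)>0$. The gain of any message can be evaluated from \eqref{eq:gate}, so a sufficiently small fixed $\xi$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sse}}\label{app:sse}

Let
\[
g=\max_{0\le v\le1}v(1-\theta v),\qquad V=g-(1-\theta)\ge0 .
\]
Thus $g=1-\theta$ for $\theta\le1/2$, and $g=1/(4\theta)$ otherwise. The claimed bound equals $(1+V)/g=1+\theta/g$.

Fix a small rational $\xi>0$, and take an SSEH instance $(R,k)$ with $\varepsilon=\xi^4$. We may assume that $k$ exceeds any given constant, since smaller instances have bounded size. The vertices become agents with $W=R$, $s=w=1$, $\alpha=1-\xi$, and $\eta=1-\xi^3$. The budget is $k+1$.

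If $V>0$, add one isolated responsive agent with $s=\xi$, $\eta=1$, and $w=Vk/\xi$. When this agent is in the audience, its steady state is $y$, so it contributes $Vk(1-y/\xi)$.

On the graph, $M=\xi\sum_{j\ge0}(1-\xi)^jR^j$ is symmetric and stochastic. Let $S$ be the part of the audience in the graph, and put $v=1-y$. Since $\mathbf0\le\rr\le v\one_S$, the mismatch of agent $i$ is $v-(M\rr)_i$. Hence
\[
r_i=\eta v\bigl(1-\theta v+\theta(M\rr)_i\bigr),\qquad i\in S .
\]
This linear system is nonsingular because $\theta\eta v<1$, so any design can be evaluated in polynomial time. The graph contributes $G_0=\one^\top\rr$, and
\begin{equation}
G_0=\eta v\bigl(|S|(1-\theta v)+\theta\,\one_S^\top M\rr\bigr).
\label{eq:G0}
\end{equation}

\emph{\textsc{Yes} case.} Let $S$ be the promised set. A union bound over the steps of the stationary walk gives $\one_S^\top R^j\one_S\ge(1-j\varepsilon)k$. Hence $\one_S^\top M\one_S\ge(1-\xi^3)k$. Since $r_i\le1$,
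\[
\one_S^\top M\rr=\sum_{i\in S}r_i(M\one_S)_i\ge G_0-\xi^3k .
\]
Choose $y=\xi^2$ and put $d=1-\theta v\ge\xi^2$. Using $1-\theta\eta v\le d+\xi^3$ in \eqref{eq:G0}, we obtain
\[
G_0\ge\eta vk\,\frac{d-\xi^3}{d+\xi^3}\ge\eta vk\,\frac{1-\xi}{1+\xi}.
\]
With the isolated agent included when present, $G^*\ge(1+V-O(\xi))k$.

\emph{\textsc{No} case.} Every set $T$ with $|T|\le3k$ has $\one_T^\top R\one_T\le18\varepsilon k$. To see this, enlarge $T$ to size $k$ if necessary and take a random $k$-subset. It retains each pair with probability at least $k(k-1)/(3k)^2\ge1/18$.

Now let $|S|\le k+1$ and $\mathbf u=R\one_S\in[0,1]^N$. Apply the preceding bound to the union of $S$ and the positions of the $k$ largest entries of $\mathbf u$. These entries sum to at most $18\varepsilon k$, so every other entry is at most $18\varepsilon$. As $\one^\top\mathbf u\le2k$, we get $\|\mathbf u\|_2^2\le54\varepsilon k$. Since $\|R\|_2\le1$, for all $j\ge1$,
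\[
\one_S^\top R^j\one_S\le\sqrt{2k}\,\|\mathbf u\|_2\le11\xi^2k .
\]
Thus $\one_S^\top M\one_S=O(\xi)k$. For $k\ge1/\xi$, equation \eqref{eq:G0} gives
\[
G_0\le\bigl(v(1-\theta v)+O(\xi)\bigr)k .
\]
If $y\ge\xi$, the isolated agent contributes at most $0$. If $y<\xi$, it contributes at most $Vk$, and $v(1-\theta v)\le1-\theta+\xi$. In both cases $G\le(g+O(\xi))k$.

The quotient of the two bounds tends to $(1+V)/g$ as $\xi\to0$. For $\theta\le1/2$ there is no isolated agent, so all agents are identical. \qed

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

Let $H$ have $N\ge2$ vertices. Create one agent for each vertex, and an anchor agent fixed at $1$ in all three layers. Row $v$ of $W_1$ puts all its weight on the anchor. Row $v$ of $W_2$ puts $1/N$ on each neighbor of $v$ and the remainder on the anchor. Let $W_3=I$. The coordinates of agent $v$ are as follows, where ``uses $W_j$'' means $\Lambda_{l,j}(v,v)=1$.
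\begin{center}\footnotesize
\begin{tabular}{c|cccccc}
layer $l$ & $s$ & $\alpha$ & $\eta$ & uses & watches & $w$\\\hline
1 & 0 & $1-1/N$ & $1/2$ & $W_1$ & 3 & $8N^3$\\
2 & 1 & $1/2$ & $1/2$ & $W_1$ & 1 & 2\\
3 & 1 & $1/2$ & 0 & $W_2$ & 3 & 0
\end{tabular}
\end{center}
The anchor's membership in the audience is irrelevant, so let $S$ be a set of vertices. Write $r_v=r_{2,v}\in[0,1/2]$, which vanishes outside $S$. By \eqref{eq:local},
\[
x_{1,v}=1-\frac1N+\frac{\one_S(v)\,\tau_{1,v}\,y_1}{2N},\qquad x_{2,v}=1-\frac{r_v}2,
\]
\[
x_{3,v}=1-\frac1{4N}\sum_{u\sim v}r_u .
\]
Since $x_{3,v}\ge1/2$, we have $\tau_{1,v}=1-|x_{3,v}-y_3|\ge1-x_{3,v}$. Let $d_S(v)$ count the neighbors of $v$ in $S$. Then
\begin{align}
G&=\sum_{v\in S}r_v-4N^2y_1\sum_{v\in S}\tau_{1,v}\nonumber\\
&\le\sum_{v\in S}r_v\bigl(1-Ny_1d_S(v)\bigr).
\label{eq:ind}
\end{align}

Suppose first that $y_1\le1/N$. Then $\tau_{2,v}\le1-x_{1,v}+y_1\le2/N$, so $r_v\le1/N$ and $G\le1$. If $y_1>1/N$, only vertices with $d_S(v)=0$ contribute positively to \eqref{eq:ind}, and each contributes at most $1/2$. In either case, the design yields an independent set of size at least $G$: a single vertex, or the isolated vertices of the subgraph induced by $S$.

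Conversely, let $S$ be independent and $\y=(1,0,0)$. Each $v\in S$ has $x_{3,v}=1$, hence $\tau_{1,v}=0$ and $\tau_{2,v}=1-1/N$. The gain is $|S|(1-1/N)/2$. Thus $G^*\ge\iota(H)/4$.

An algorithm with ratio $\rho$ therefore finds an independent set of size at least $\iota(H)/(4\rho)$. After all weights are divided by $8N^3$, Lemma~\ref{lem:mean} adds one agent per vertex, so $n=2N+1$. A ratio $n^{1-\varepsilon}$ would then solve (H1) with parameter $\varepsilon/21$ for all large $N$. \qed

\end{document}
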